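# Cut Generation for Polyhedral Stochastic Dominance: An Algorithm for Every Weight Region and a Nearly Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-criterion budget allocation models control risk by requiring second order stochastic dominance over a benchmark for all weights in a polytope $\mathcal P$. This paper studies the time needed to separate these constraints, and to solve the sampled model, to an additive tolerance $\iota$ when the outcomes lie in $[0,1]$. We give a randomized algorithm whose running time is governed by the cubes contained in bounded linear images of $\mathcal P$. Assuming the Gap Exponential Time Hypothesis for circuits, we prove that for each individual $\mathcal P$ its exponent is optimal up to a factor $O(\log\log(1/\iota))$, a constant change of tolerance, and polynomial overhead. The lower bound holds with two sites and one benchmark. For the regions of Hu, Homem-de-Mello and Mehrotra with $m$ criteria and size $\theta$, and for $\iota/\theta$ below a constant, the optimal time under this hypothesis is $\binom{m+k}{k}^{\Theta(1)}$ with $k=\lceil\theta^2/\iota^2\rceil$, again up to polynomial overhead. Unconditionally, every centrally symmetric region admits time $2^{O(1/\iota^2)}$ times a fixed polynomial.

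**Key Words:** Multi-Criteria, Resource Allocation, Stochastic Dominance, Cut Generation, Approximation Schemes, Convex Geometry

## 1 Introduction

A budget that is divided among several sites is usually judged by several uncertain criteria, and experts disagree about how to weight them. Hu, Homem-de-Mello and Mehrotra (2011) address this by collecting the admissible weights in a polytope $\mathcal P$. They require that, for each weight in $\mathcal P$, every risk averse decision maker prefer the chosen allocation to a benchmark. This relation is the $\mathcal P$-dominance of Homem-de-Mello and Mehrotra (2009). When $\mathcal P$ is the whole simplex, it is the positive linear dominance of Dentcheva and Ruszczyński (2009).

The difficulty in using the model is separation: one must find a weight at which dominance fails, or establish that there is none. In the homeland security study of Hu et al. (2011), the mixed integer programs for this step took about 90 to 96 percent of the running time and produced no cut. That study leaves fast separation as its main open problem.

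Later work strengthened the integer formulations (Noyan and Rudolf, 2013; Küçükyavuz and Noyan, 2016) or used other, more tractable orders (Armbruster and Luedtke, 2015; Light, 2026). Exact separation is related to zonotope containment through lift zonoids (Koshevoy and Mosler, 1998). Zonotope containment is coNP-complete (Kulmburg and Althoff, 2021), and its complement is W[1]-hard in the dimension (Froese et al., 2025). These results do not tell a modeler what a particular weight region will cost at a particular tolerance, although the modeler chooses both.

We answer that question, nearly sharply, for every region. Let $d_{\mathcal P}(t)$ be the largest dimension of a cube of half-side $t$ in an image of $\mathcal P$ under a matrix with entries in $[-1,1]$. Up to polynomial overhead and constant factors in the tolerance $\iota$, we prove

$$\exp\Big(c\max_{j\ge0}\,(j+1)\,d_{\mathcal P}(2^j\iota)\Big)\ \le\ \text{optimal time}\ \le\ \exp\Big(C\sum_{j\ge0}d_{\mathcal P}(2^j\iota)\Big).$$

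The upper bound is unconditional and is attained by one randomized algorithm that does not need to know $d_{\mathcal P}$. The lower bound assumes the Gap Exponential Time Hypothesis for circuits. The sum exceeds the maximum by a factor of at most $O(\log\log(1/\iota))$.

One consequence is that many criteria are expensive only when the experts disagree strongly. For fixed small $\iota$, the full simplex of $m$ criteria requires time $m^{\Theta(1/\iota^2)}$ under the hypothesis. A panel of $a$ experts whose weights agree within constant factors needs only $\exp(O(\sqrt{\ln a}/\iota))$ times a fixed polynomial.

Several ideas come from other areas. Searching over sparse averages is Maurey's method (Pisier, 1981), used algorithmically by Barman (2015). Alon et al. (2013) construct nets for a convex hull from a low-dimensional approximation. Goel et al. (2021) prove conditional lower bounds, exponential in the inverse square of the accuracy, for training networks of hinge functions. Marx (2010) gives a model for lower bounds that hold for every fixed structure. The new steps here are the bounds on Gaussian width and covering numbers in terms of $d_{\mathcal P}$, and a reduction that works inside an arbitrary weight region.

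Section 2 defines the models. Section 3 presents the algorithm and the lower bound. Section 4 evaluates them for specific regions, and Section 5 concludes. All proofs are in Appendix A.

## 2 Definitions and Models

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except that in lower bounds they may depend on the constants in Assumption (H) below. We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball.

### 2.1 The Budget Allocation Problem

There are $n$ sites, $m\ge2$ criteria, and $N$ equally likely scenarios $A^1,\dots,A^N$. Each scenario is a nonnegative $m\times n$ matrix whose rows sum to one. An allocation is a point of $\mathcal X=\{x\in\mathbb R^n_+:\|x\|_1\le1\}$. Its misallocation under criterion $i$ is

$$M_i(x,A)=\sum_{j=1}^n(A_{ij}-x_j)_+\in[0,1].$$

A *weight region* is a nonempty rational polytope $\mathcal P$ in the simplex $\Delta_m=\{w\ge0:\sum_iw_i=1\}$. It may be given by vertices or by inequalities.

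For $X,Y\in[0,1]^{N\times m}$ with rows $X_j,Y_j$, define the violation at $w$ by

$$V(w;X,Y)=\max_{\eta\in\mathbb R}\frac1N\sum_{j=1}^N\big[(w^TX_j-\eta)_+-(w^TY_j-\eta)_+\big].\tag{2.1}$$

The maximum is nonnegative and is attained at one of the $2N$ breakpoints. The losses $X$ are preferable to $Y$ under $\mathcal P$-dominance exactly when $V$ vanishes on $\mathcal P$.

Given benchmarks $y^1,\dots,y^q\in\mathcal X$, let $V^k(x)$ be the maximum of (2.1) over $\mathcal P$ when $X_j=M(x,A^j)$ and $Y_j=M(y^k,A^j)$. The sampled form of Model I of Hu et al. (2011) is

$$z^*=\min\{f(x):x\in\mathcal X,\ V^k(x)=0,\ k=1,\dots,q\},\qquad f(x)=\max_{w\in\mathcal P}\frac1N\sum_jw^TM(x,A^j).\tag{2.2}$$

We put $z^*=+\infty$ if (2.2) is infeasible. As in that paper, we allow a tolerance $\iota\in(0,1)$. All input data are rational. We study two problems.

- **Separation.** Given $X,Y$, find $w\in\mathcal P$ with $V(w;X,Y)\ge\max_{w'\in\mathcal P}V(w';X,Y)-\iota$.
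- **Allocation.** Find $x\in\mathcal X$ with $f(x)\le z^*+\iota$ and $V^k(x)\le\iota$ for all $k$, or correctly report that (2.2) is infeasible.

### 2.2 The Cube Dimension of a Weight Region

For $t>0$, let $d_{\mathcal P}(t)$ be the largest $d\ge0$ for which there are $T\in[-1,1]^{d\times m}$ and $h\in\mathbb R^d$ with

$$h+[-t,t]^d\subseteq T\mathcal P.\tag{2.3}$$

Thus $d_{\mathcal P}(t)$ counts the bounded trade-offs whose values can be moved independently by $\pm t$ as the weight ranges over $\mathcal P$. It is the fat-shattering dimension (Kearns and Schapire, 1994) of $\mathcal P$, viewed as a class of linear functions on $[-1,1]^m$. It is nonincreasing in $t$, is at most $m-1$, and vanishes for $t>1$. Define

$$D_{\max}(\mathcal P,t)=\max_{j\ge0}\,(j+1)\,d_{\mathcal P}(2^jt),\qquad D_{\rm sum}(\mathcal P,t)=\sum_{j\ge0}d_{\mathcal P}(2^jt).$$

Monotonicity and the harmonic sum give, for $t\le1$,

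$$D_{\max}\le D_{\rm sum}\le\big(1+\ln(1+\log_2(1/t))\big)D_{\max}.\tag{2.4}$$

## 3 Algorithmic Analysis

### 3.1 Two Geometric Estimates

Stack $X$ on top of $Y$ and divide by $\sqrt{2N}$ to obtain a matrix $U$. Its columns have norm at most one, and the Cauchy–Schwarz inequality gives

$$|V(w;X,Y)-V(w';X,Y)|\le2\|U(w-w')\|.\tag{3.1}$$

It therefore suffices to construct a net for $U\mathcal P$. The ambient dimension may be large, so we first compress this set by a random matrix. The dimension needed for the compression is controlled by the Gaussian width $\omega(K)=E\sup_{z\in K}|g^Tz|$, where $g$ is a standard Gaussian vector.

**Proposition 1.** *If $U$ has $m$ columns, each of Euclidean norm at most one, then for every weight region $\mathcal P$ and every $\epsilon>0$,*

$$\omega\big(U(\mathcal P-\mathcal P)\cap\epsilon\mathbb B\big)\le C\epsilon\sqrt{d_{\mathcal P}(c\epsilon)+\ln m}.$$

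Only one scale appears on the right, and there is no logarithm of $\epsilon$. The proof uses the fact that a matrix acting on the simplex can be replaced by a bounded one column by column.

For $z\in\mathbb R^p$, write $|z|=\|z\|/\sqrt p$. Let $\operatorname{cov}(L,s)$ be the least number of $|\cdot|$-balls of radius $s$ that cover $L$.

**Proposition 2.** *If every column $s_i$ of $S\in\mathbb R^{r\times m}$ satisfies $|s_i|\le2$, then for every $\epsilon>0$,*

$$\ln\operatorname{cov}(S\mathcal P,\epsilon)\le C\big(r+D_{\rm sum}(\mathcal P,c\epsilon)\big).$$

### 3.2 Cut Generation Algorithm

In the following algorithm, $C_0$ is a sufficiently large absolute constant.

**Algorithm 1: Sketch and Enumerate**

0. Put $\epsilon=\iota/2$ and $K=U(\mathcal P-\mathcal P)\cap\epsilon\mathbb B$.
1. Draw a standard Gaussian vector $g$. Compute $\Gamma\ge0$ within $\epsilon$ of $\max_{z\in K}g^Tz$. Set $r=\lceil C_0((\Gamma/\epsilon+5)^2+\ln m)\rceil$.
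2. Draw an $r\times2N$ matrix $G$ of independent uniform signs and put $S=GU$. Choose $\nu\in[\epsilon/4,\epsilon/2]$ with $\nu\sqrt{2N}$ rational.
3. List the closed cells of the grid $\nu\mathbb Z^r$ that meet $S\mathcal P$, fixing one coordinate interval at a time. At each node, two linear programs give the range of the next coordinate. For each cell, retain one $w\in\mathcal P$ whose image lies in it.
4. Return the retained weight with the largest violation, together with its maximizing $\eta$.

**Theorem 1.** *Let $\ell$ be the input length, including the description of $\mathcal P$, and let $\beta\in(0,1/2)$. There are randomized algorithms, based on Algorithm 1, that with probability at least $1-\beta$ solve Separation and Allocation in time*

$$\operatorname{poly}\big(\ell,1/\iota,\ln(1/\beta)\big)\cdot\exp\big(C\,D_{\rm sum}(\mathcal P,c\iota)\big).$$

### 3.3 A Lower Bound for Every Weight Region

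We use the following circuit version of the Gap Exponential Time Hypothesis of Dinur (2016) and Manurangsi and Raghavendra (2017).

**(H)** There are constants $\gamma,c_H,C_H>0$ such that the following holds for all sufficiently large $v$. Among 3-CNF formulas with $v$ variables and at most $C_Hv$ clauses, no circuit of size $2^{c_Hv}$ distinguishes satisfiable formulas from those in which every assignment satisfies at most a fraction $1-\gamma$ of the clauses.

We may take $\gamma<1$ rational. The reduction itself is unconditional.

**Proposition 3.** *Suppose (2.3) holds with $d\ge1$ and rational $T,h,t$. Let $B=2^b$ for an integer $b\ge1$, and let $\gamma\in(0,1)$ be rational. Given these data and a 3-CNF formula on $db$ variables, one can construct, in time polynomial in $B$ and their length, an instance of (2.2) with region $\mathcal P$, two sites and one benchmark. For $x^\circ=(3/7,4/7)$ it has the following properties.*

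1. *If the formula is satisfiable, then $V^1(x^\circ)\ge\gamma t/(6300B^6)$.*
2. *If no assignment satisfies more than a fraction $1-\gamma$ of the clauses, then $V^1(x^\circ)=0$.*
3. *For $x\in\mathcal X$, put $e(x)=\sum_j(x^\circ_j-x_j)_+$. Then $f(x)\ge f(x^\circ)+e(x)/3$ and $V^1(x)\ge V^1(x^\circ)-e(x)$.*

**Theorem 2.** *Assume (H). There are $c,C>0$ such that the following holds for every weight region $\mathcal P$ and every $\iota\in(0,1)$. Suppose a circuit of size $\mathsf S$, designed for this $\mathcal P$ and $\iota$, solves Separation or Allocation on all instances that arise from two sites and one benchmark and have data length at most $(m/\iota)^C$. Then*

$$\mathsf S+m/\iota\ \ge\ \exp\big(c\,D_{\max}(\mathcal P,C\iota)\big).$$

*The same bound holds if $\mathsf S$ is the running time on these instances of a randomized algorithm with success probability at least $2/3$.*

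We write $\operatorname{Size}(\mathcal P,\iota)$ for the least value of $\mathsf S+m/\iota$ over such circuits. Since the circuit may depend on $\mathcal P$, unlimited preprocessing of the weight region does not evade the bound. By (2.4), Theorems 1 and 2 match in the sense stated in the introduction.

## 4 Discussion on Weight Regions

### 4.1 Role of the Region Size

Hu et al. (2011) start from a center $w^\circ\in\Delta_m$ and a size $\theta>0$ with $\theta/(m-1)\le\min_iw^\circ_i$. Each vertex raises one weight by $\theta$ and lowers the others equally. Their region is therefore

$$\mathcal P_\theta=w^\circ+\tau(\Delta_m-\mathbf 1/m),\qquad\tau=\theta m/(m-1).$$

The full simplex is the case $w^\circ=\mathbf 1/m$, $\theta=1-1/m$. For these regions there is no iterated logarithm in the result.

**Corollary 1.** *Let $k=\lceil\theta^2/\iota^2\rceil$. Separation and Allocation over $\mathcal P_\theta$ can be solved deterministically in time $\operatorname{poly}(\ell,1/\iota)\binom{m+k}{k}^{16}$. Under (H), if $\iota\le c\theta$, then*

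$$\operatorname{Size}(\mathcal P_\theta,\iota)\ge\binom{m+k}{k}^{c}.$$

The upper bound is Maurey's argument: it suffices to test the average opinion of every committee of $16k$ experts. The lower bound shows that this enumeration is optimal up to a constant power, for all relative sizes of $m$ and $k$. The center plays no role in either bound.

### 4.2 Role of Agreement among the Experts

Define the information radius

$$R(\mathcal P)=\min_{w^\circ\in\Delta_m}\max_{w\in\mathcal P}\sum_iw_i\ln(w_i/w^\circ_i).$$

It is at most $\ln m$. If $\mathcal P$ is symmetric about $w^\circ$, then $w\le2w^\circ$ on $\mathcal P$, so $R(\mathcal P)\le\ln2$.

**Corollary 2.** *The exponential factor in Theorem 1 has the following bounds.*

1. *It is at most $\exp(CR(\mathcal P)/\iota^2)$. In particular, it is $m^{O(1/\iota^2)}$ for every region and $2^{O(1/\iota^2)}$ for every centrally symmetric region.*
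2. *Suppose $\mathcal P=\operatorname{conv}\{v^1,\dots,v^a\}$ and $\sum_i(v^l_i-w^\circ_i)^2/w^\circ_i\le\chi^2$ for all $l$ and some positive $w^\circ\in\Delta_m$. Then it is at most $\exp(C\chi\sqrt{\ln a}/\iota)$.*

*Under (H), for every sufficiently small $\iota$ there is a centrally symmetric region with $\operatorname{Size}\ge\exp(c/\iota^2)$. There is also a region as in (2), with $\chi=1$ and $a=O(1/\iota)$, for which $\operatorname{Size}\ge\exp(c/\iota)$.*

### 4.3 When the Number of Criteria Is Harmless

An *efficient approximation scheme* is an algorithm with running time $\phi(\iota)\ell^{O(1)}$, where $\phi$ is arbitrary and the exponent of $\ell$ does not depend on $\iota$. The two theorems determine exactly when one exists.

**Corollary 3.** *Assume (H). Let $\mathcal F$ be a family of weight regions whose descriptions have length polynomial in $m$. Separation over $\mathcal F$ has a randomized efficient approximation scheme if and only if, for each fixed $t>0$, $d_{\mathcal P}(t)=o(\ln m)$ uniformly over $\mathcal P\in\mathcal F$ as $m\to\infty$. The same holds for Allocation.*

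## 5 Conclusions

We have bounded the cost of enforcing $\mathcal P$-dominance to a given tolerance by one geometric profile of the weight region. Under (H), no reformulation can improve the exponent substantially for any region, and solving the allocation model by a method that avoids separation does not help. A modeler can lower the cost by changing the region, for example by making it centrally symmetric.

The results concern worst-case scenarios, and their constants are large, so we make no claim about speed on the four-criterion case study. We also do not know whether a finer invariant removes the factor $\log\log(1/\iota)$ for general regions.

## A Proofs

### A.1 Results Used

Besides Gaussian concentration and elementary volume bounds for nets, we use the following published results.

**(F1) Dvoretzky–Milman theorem** (Vershynin, 2018, Section 11.3). Let $K\subseteq\epsilon\mathbb B$ be compact, convex and symmetric, and let $G$ be a standard Gaussian matrix with $k$ rows. With probability at least $0.99$, $GK$ contains the centered ball of radius $\omega(K)-C_1\epsilon\sqrt k$, whenever this radius is positive.

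**(F2) Matrix deviation inequality** (Vershynin, 2018, Section 9.1). If $G$ has $r$ rows of independent uniform signs and $K$ is bounded, then $E\sup_{z\in K}\big|\|Gz\|-\sqrt r\|z\|\big|\le C\omega(K)$.

**(F3) Kashin's theorem** (Kashin, 1977), in dual form. There is $\kappa>0$ such that for every $k$ some $k\times2k$ matrix $Q$ with orthonormal rows satisfies $Q[-1,1]^{2k}\supseteq\kappa\sqrt k\,\mathbb B$.

Apply (F3) separately to each column of a matrix $S\in\mathbb R^{k\times m}$ whose columns have norm at most $2\sqrt k$. This gives

$$(\kappa/2)S=QT\quad\text{for some }T\in[-1,1]^{2k\times m}.\tag{A.1}$$

**(F4) Milman's ellipsoid** (Milman and Pajor, 2000, for nonsymmetric bodies). For every compact convex $L\subset\mathbb R^p$ there is a centered ellipsoid $\mathcal E$ such that each of $L$ and $\mathcal E$ is covered by $e^{Cp}$ translates of the other. If $L$ is not full-dimensional, we apply this in its affine hull and allow zero semiaxes.

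**(F5) Entropy and shattering** (Mendelson and Vershynin, 2003). A set $L\subseteq\mathbb R^p$ *$t$-shatters* a coordinate set $J$ if there is $h\in\mathbb R^J$ such that, for each $\sigma\in\{\pm1\}^J$, some $z\in L$ has $\sigma_j(z_j-h_j)\ge t$ for all $j\in J$. Let $\operatorname{vc}(L,t)$ be the largest size of such a set $J$. If $L\subseteq[-1,1]^p$ and $0<t<1$, then $\operatorname{cov}(L,t)\le(2/t)^{C\operatorname{vc}(L,ct)}$.

**(F6) Sign polytopes** (Litvak et al., 2005). If $u\ge Cp$, there are $u$ vectors in $\{\pm1\}^p$ whose symmetric convex hull contains the centered cube of half-side $c\min\{1,\sqrt{\ln(u/p)/p}\}$.

### A.2 Proof of Proposition 1

We first localize (F5).

**Lemma 1.** *Let $T\in[-1,1]^{p\times m}$, $z_0\in\mathbb R^p$, $s>0$ and $\alpha\ge2$. Put $L_0=\{z\in T\mathcal P:|z-z_0|\le\alpha s\}$. Then*

$$\ln\operatorname{cov}(L_0,s)\le C\big(d_{\mathcal P}(cs)+p/\alpha^2\big)\ln\alpha.$$

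*Proof.* For $z\in L_0$, write $z-z_0=z'+z''$, where $z'$ is obtained by clipping each coordinate to $[-\alpha^2s,\alpha^2s]$.

The vector $z''$ has at most $p/\alpha^2$ nonzero coordinates, and $|z''|\le\alpha s$. Choosing a support and then a net on it covers all such vectors by at most $(e\alpha^2(1+4\alpha))^{p/\alpha^2}$ balls of radius $s/2$.

Apply (F5) to the vectors $z'/(\alpha^2s)$ with $t=1/(2\alpha^2)$. The vectors $z'$ are then covered by $(4\alpha^2)^{C|J|}$ balls of radius $s/2$, where $J$ is a largest set that they $cs$-shatter.

Clipped values occur on both sides of each shattering level, so these levels lie inside the clipping interval. Removing the clipping therefore preserves the shattering inequalities. Hence $T\mathcal P$ also $cs$-shatters $J$, say at levels $h$.

Let $T_J$ consist of the rows of $T$ in $J$. For $\lambda\in\mathbb R^J$, choosing the signs of $\lambda$ gives

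$$\max_{w\in\mathcal P}\lambda^T(T_Jw-h)\ge cs\|\lambda\|_1.$$

By convex separation, $T_J\mathcal P\supseteq h+[-cs,cs]^J$. Thus $|J|\le d_{\mathcal P}(cs)$. Adding the two nets proves the lemma. □

Let $K=U(\mathcal P-\mathcal P)\cap\epsilon\mathbb B$. Let $k\ge0$ be the largest even integer with $\omega(K)\ge(C_1+1)\epsilon\sqrt k$. Then $\omega(K)\le(C_1+1)\epsilon\sqrt{k+2}$. It suffices to prove that $k\le Cd_{\mathcal P}(c\epsilon)$ whenever $k\ge2\ln(4m)$.

*Step 1: a bounded image with a large projection.* Let $G$ be a standard Gaussian matrix with $k$ rows. With probability at least $1-me^{-k/2}\ge3/4$, all columns of $GU$ have norm at most $2\sqrt k$. By (F1), we can fix $G$ so that this holds and $GK\supseteq\epsilon\sqrt k\,\mathbb B$.

Apply (A.1) to $GU$, and put $L=T\mathcal P\subset\mathbb R^{2k}$. Then

$$Q(L-L)\supseteq\rho_0\mathbb B,\qquad\rho_0=\kappa\epsilon\sqrt k/2.\tag{A.2}$$

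*Step 2: many long axes.* By (F4), there are an absolute constant $\mu>0$ and an ellipsoid $\mathcal E$ such that each of $L$ and $\mathcal E$ is covered by $e^{\mu k}$ translates of the other. Let $\lambda_1\ge\dots\ge\lambda_{2k}$ be the semiaxes of $\mathcal E$.

The row space of $Q$ has dimension $k$. It therefore contains a subspace $F$ of dimension $k/2$ orthogonal to the first $k/2$ axes. By (A.2), the projection of $L-L$ onto $F$ contains a ball of radius $\rho_0$. The same projection is covered by $e^{2\mu k}$ balls of radius $2\lambda_{k/2+1}$. Comparing volumes in $F$ yields

$$\lambda_{k/2+1}\ge\rho_1:=\rho_0e^{-4\mu}/2.$$

*Step 3: large entropy in a small ball.* By Step 2, $\mathcal E$ contains a $(k/2)$-dimensional ball of radius $\rho_1$. Put $\rho_2=\rho_1e^{-2\mu-2}$. Covering that ball by Euclidean balls of radius $\rho_2$ requires at least $(\rho_1/\rho_2)^{k/2}=e^{\mu k+k}$ of them.

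The ball is covered by $e^{\mu k}$ translates of $L$. Its intersection with one of these translates must therefore require at least $e^k$ balls of radius $\rho_2$. Translate back and set $s=\rho_2/\sqrt{2k}$, which is an absolute multiple of $\epsilon$. For some $z_0$,

$$\ln\operatorname{cov}\big(\{z\in L:|z-z_0|\le e^{2\mu+2}s\},\,s\big)\ge k.$$

Apply Lemma 1 with $p=2k$ and an absolute constant $\alpha\ge e^{2\mu+2}$ so large that $2C\alpha^{-2}\ln\alpha\le1/2$. We obtain $k\le C'd_{\mathcal P}(c\epsilon)+k/2$, as required. □

### A.3 Proof of Proposition 2

By (A.1), $(\kappa/2)S=QT$ with $T\in[-1,1]^{2r\times m}$. Since $|Qz|\le\sqrt2|z|$,

$$\operatorname{cov}(S\mathcal P,\epsilon)\le\operatorname{cov}(T\mathcal P,2\sigma),\qquad\sigma=\kappa\epsilon/(4\sqrt2).$$

For $l\ge0$, put $\alpha_l=2^{2^l}$ and $s_l=\alpha_l\sigma$. Then $s_0=2\sigma$ and $s_{l+1}=\alpha_ls_l$. One ball of radius $s_l$ covers $T\mathcal P$ once $s_l\ge1$. Refining this cover successively by Lemma 1 gives

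$$\ln\operatorname{cov}(T\mathcal P,s_0)\le C\sum_{l\ge0}2^l\Big(d_{\mathcal P}(c\,2^{2^l}\sigma)+2r\alpha_l^{-2}\Big).$$

The terms involving $r$ sum to $O(r)$. For a nonnegative nonincreasing sequence $(d_j)$, we have $\sum_{l\ge0}2^ld_{2^l}\le2\sum_{j\ge1}d_j$. The remaining terms are therefore $O(D_{\rm sum}(\mathcal P,c\sigma))$. □

### A.4 Proof of Theorem 1

*The sketch.* The function $g\mapsto\max_{z\in K}g^Tz$ is $\epsilon$-Lipschitz. Hence $|\Gamma-\omega(K)|\le5\epsilon$ with probability at least $0.99$. On this event, Proposition 1 gives

$$r\le C\big(d_{\mathcal P}(c\epsilon)+\ln m\big).\tag{A.3}$$

Let $K'$ be $K$ together with the $m$ columns of $\epsilon U$. On the same event,

$$\omega(K')\le\omega(K)+\epsilon\sqrt{2\ln(2m)}\le3\epsilon\sqrt{r/C_0}.$$

For large $C_0$, (F2) and Markov's inequality show that, with conditional probability at least $0.99$,

$$\|z\|-\epsilon/2\le|Gz|\le\|z\|+\epsilon/2\qquad\text{for all }z\in K'.\tag{A.4}$$

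Call a run *good* if both events occur.

*Correctness of a good run.* Suppose $Sw$ and $Sw'$ lie in the same cell, and put $z=U(w-w')$. Then $|Gz|\le\nu\le\epsilon/2$. If $\|z\|>\epsilon$, convexity gives $\epsilon z/\|z\|\in K$, and (A.4) yields $|Gz|\ge\|z\|/2>\epsilon/2$. This is a contradiction, so $\|z\|\le\epsilon$. By (3.1), the representative of a cell containing the image of an optimal weight has violation within $2\epsilon=\iota$ of the optimum.

*Time of a good run.* By (A.4), the columns of $S$ satisfy the hypothesis of Proposition 2. Every cell meeting a $|\cdot|$-ball of radius $\epsilon$ lies in the concentric ball of radius $3\epsilon/2$, whose volume is at most $(C\epsilon)^r$. Each cell has volume at least $(\epsilon/4)^r$. By (A.3) and Proposition 2, the number of cells listed is thus at most

$$C^r\operatorname{cov}(S\mathcal P,\epsilon)\le m^C\exp\big(CD_{\rm sum}(\mathcal P,c\iota)\big).$$

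Every node in Step 3 extends to a listed cell. There are consequently at most $r+1$ nodes per cell, each involving rational linear programs of polynomial size. Step 1 takes polynomial time by bisection over convex quadratic programs, with $g$ generated to sufficient precision.

To reduce the failure probability to $\beta$, interleave $O(\ln(1/\beta))$ independent runs. Stop when half have finished and return the best weight found. With probability at least $1-\beta$, more than half of the runs are good. In that case the procedure stops within the claimed time, and at least one finished run is good.

*Allocation.* For $z=0,\iota,2\iota,\dots,\lceil1/\iota\rceil\iota$, in increasing order, consider

$$\Psi_z(x)=\max\{f(x)-z,V^1(x),\dots,V^q(x)\}.$$

At a point $x$, one linear program and $q$ calls to Separation produce a convex function $\varphi\le\Psi_z$ with $\varphi(x)\ge\Psi_z(x)-\iota$. This function is obtained by fixing the weight and, for a dominance constraint, the threshold. It has an explicit subgradient in $[-1,0]^n$.

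If $\varphi(x)\le3\iota$, return $x$. Otherwise, round the subgradient toward zero to multiples of $\iota$, obtaining $\hat g$, and replace $x$ by the projection of $x-(\iota/n)\hat g$ onto $\mathcal X$. Start anywhere in $\mathcal X$, and pass to the next $z$ after $\lceil2n/\iota^2\rceil+1$ steps. If no point is ever returned, report infeasibility.

Suppose $z\ge z^*$, and let $x^*$ solve (2.2). Then $\varphi(x^*)\le0$. Since $\|x-x^*\|_1\le2$, each step has $\hat g^T(x-x^*)>\iota$. Each step therefore decreases $\|x-x^*\|^2$ by at least $\iota^2/n$. This quantity starts at no more than $2$, so a point is returned.

Every returned point has $\Psi_z(x)\le4\iota$ and $z\le z^*+\iota$. Running the procedure with $\iota/5$ in place of $\iota$ solves Allocation. There are polynomially many calls, so a union bound controls their failures. Rounding the subgradients keeps all bit lengths polynomial. □

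### A.5 Proof of Proposition 3

*Step 1: encoding the formula by hinges.* Inclusion (2.3) implies $t\le1$ and $\|h\|_\infty\le1$. Put $\xi(w)=B(Tw-h)/t$. Because $\sum_iw_i=1$, each coordinate of $\xi$ is a linear form in $w$ with coefficients of absolute value at most $2B/t$. Moreover, $\xi(\mathcal P)$ contains $I^d$, where $I=\{0,\dots,B-1\}$.

Divide the Boolean variables into $d$ blocks of $b$ bits, so that $I^d$ encodes the assignments. Let a clause $\mathcal C$ have its three literals in blocks $j_1,j_2,j_3$, which need not be distinct. For $z_1,z_2,z_3\in I$, define $\psi_{\mathcal C}(z_1+Bz_2+B^2z_3)\in\{0,1\}$ to be the truth value of the clause when its $i$th literal is read from $z_i$. Extend $\psi_{\mathcal C}$ by linear interpolation, and by constants outside $[0,B^3-1]$. The extension is 1-Lipschitz.

Let $\Xi(\xi)$ be the average over the clauses of

$$\psi_{\mathcal C}(\xi_{j_1}+B\xi_{j_2}+B^2\xi_{j_3})-B^2\sum_{i=1}^3\operatorname{dist}(\xi_{j_i},I)-(1-\gamma).\tag{A.5}$$

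At a satisfying assignment, $\Xi=\gamma$. Rounding every coordinate to a nearest point of $I$ cannot decrease (A.5). Hence, in case (2) of the proposition, $\Xi\le0$ on all of $\mathbb R^d$.

Call a function $\pm(\text{affine function})_+$ a *unit hinge*. The slope changes of $\psi_{\mathcal C}$ are integers of absolute value at most two, so $\psi_{\mathcal C}$ is a sum of at most $2B^3+1$ unit hinges. Also,

$$\operatorname{dist}(s,I)=(-s)_++s_++2\sum_{i=1}^{B-1}\big[(s-i)_+-(s-i+\tfrac12)_+\big]$$

is a sum of at most $4B$ unit hinges. After padding with zeros, (A.5) is a sum of exactly $15B^3$ unit hinges. As linear forms in $w$, their arguments have coefficients of absolute value at most $5B^3/t$.

Put $\delta=1/7$ and multiply all the arguments by $t/(35B^3)$. Let $W$ be $15B^3$ times the number of clauses. We obtain signs $s_l$ and vectors $u_l\in[-\delta,\delta]^m$ such that, on $\Delta_m$,

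$$\Phi(w):=\frac1W\sum_{l=1}^Ws_l(w^Tu_l)_+=\frac{t}{525B^6}\,\Xi(\xi(w)).\tag{A.6}$$

*Step 2: realizing the hinges as scenarios.* The benchmark is $y=(4/7,3/7)$. For $u\in[-\delta,2\delta]^m$, define two scenarios, with $A_{i2}=1-A_{i1}$ in both:

| Scenario | $A_{i1}$ | $M_i(x^\circ,A)$ | $M_i(y,A)$ |
|---|---|---|---|
| $(+,u)$ | $5\delta+u_i$ | $u_i+2\delta$ | $u_i+\delta$ |
| $(-,u)$ | $2\delta-u_i$ | $u_i+\delta$ | $u_i+2\delta$ |

All entries of $A$ lie in $[0,1]$. Put $\zeta=2\delta-\eta$ and $\varrho(s)=\min\{s_+,\delta\}$. The scenario $(\pm,u)$ contributes $\pm\varrho(w^Tu+\zeta)$ to the sum in (2.1).

Use the following $N=12W$ scenarios:

- one copy of each $(s_l,u_l)$;
- $W$ copies of each of $(-,2\delta\mathbf 1)$, $(+,\delta\mathbf 1)$ and $(-,0)$;
- $8W$ copies of $(-,-\delta\mathbf 1)$.

At $x^\circ$, twelve times the expression maximized in (2.1) equals

$$F(w,\zeta)-\pi(\zeta)-8\varrho(\zeta-\delta),\tag{A.7}$$

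where

$$F(w,\zeta)=\frac1W\sum_ls_l\varrho(w^Tu_l+\zeta),\qquad\pi(\zeta)=\varrho(\zeta+2\delta)-\varrho(\zeta+\delta)+\varrho(\zeta).$$

At $\zeta=0$, (A.7) equals $\Phi(w)$. Together with (A.6), this proves (1).

For (2), we must control every threshold. The function $\pi$ is nonnegative, and it equals $\min\{|\zeta|,\delta\}$ for $\zeta\ge-\delta$. The function $F(w,\cdot)$ is 1-Lipschitz, is at most $\delta$, and vanishes for $\zeta\le-\delta$. If $F(w,0)=\Phi(w)\le0$, it follows that $F(w,\zeta)\le\pi(\zeta)$ for all $\zeta$. Thus (A.7) is nonpositive, which proves (2).

*Step 3: other allocations.* For $x\in\mathcal X$, we have $\sum_j(x_j-x^\circ_j)_+\le e(x)$. Consequently,

$$|M_i(x,A)-M_i(x^\circ,A)|\le e(x)$$

in every scenario. This gives the bound on $V^1(x)$.

In the last $8W$ scenarios, every row of $A$ equals $x^\circ$. There $M_i(x,A)=e(x)$ and $M_i(x^\circ,A)=0$. For each weight, moving from $x^\circ$ to $x$ therefore increases the mean loss by at least $(8-4)e(x)/12$. This proves (3). □

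### A.6 Proof of Theorem 2

Let $C_2=10^7/\gamma$. Choose $j$ attaining $D=D_{\max}(\mathcal P,C_2\iota)$, and put $t_0=2^jC_2\iota$ and $d=d_{\mathcal P}(t_0)$. We may assume $d\ge1$, so that $t_0\le1$.

Take $T,h$ satisfying (2.3) at scale $t_0$. Round their entries to a dyadic grid with mesh between $t_0/16$ and $t_0/8$. Since $\|w\|_1=1$, the support function of $T\mathcal P-h$ in direction $\lambda$ changes by at most $t_0\|\lambda\|_1/4$. The rounded data therefore satisfy (2.3) with a power of two $t\in(t_0/4,t_0/2]$. Each entry has $O(\ln(2/\iota))$ bits.

Apply Proposition 3 with $b=1+\lfloor j/6\rfloor$. The formulas have $v=db\ge D/6$ variables, and $B^6\le64\cdot2^j\le64/\iota$. With $T,h,t$ hard-wired, the reduction has circuit size and output length $(m/\iota)^{O(1)}$. In the satisfiable case,

$$V^1(x^\circ)\ge\frac{\gamma C_2\iota}{4\cdot6300\cdot64}>4\iota.$$

In the other case, $V^1(x^\circ)=0$.

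A solution of Separation at $x^\circ$ distinguishes the cases, because the violation at the returned weight can be evaluated exactly.

For Allocation, the benchmark is feasible, so some point $x$ must be returned. If $V^1(x^\circ)=0$, then $f(x)\le f(x^\circ)+\iota$, and Proposition 3(3) gives $e(x)\le3\iota$. If $V^1(x^\circ)>4\iota$, then $V^1(x)\le\iota$ forces $e(x)>3\iota$. So $e(x)$ distinguishes the cases.

We obtain a circuit of size $(\mathsf S+m/\iota)^{O(1)}$ for the problem in (H). For a randomized algorithm, the same follows by taking a majority of the resulting decisions and fixing random bits that work for all formulas of this size. If $v$ is large, (H) gives the claimed bound. If $v$ is bounded, so is $D$, and the bound holds for small $c$ because $m/\iota\ge2$. □

### A.7 Proof of Corollary 1

*Upper bound.* Write $w\in\mathcal P_\theta$ as a convex combination of vertices. Let $\bar w$ be the average of $16k$ independent vertices drawn with those probabilities. Up to a common translation, the vertices are $\tau e_i$. Hence

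$$E\|U(\bar w-w)\|^2\le\tau^2/(16k)\le\iota^2/4,$$

because $\tau\le2\theta$. By (3.1), testing all such averages solves Separation. There are at most $\binom{m+k}{k}^{16}$ of them. Allocation follows as in Section A.4.

*Lower bound.* We have $d_{\mathcal P_\theta}(t)=d_{\Delta_m}(t/\tau)$ and $\iota/\tau\le2/\sqrt k$. By Theorem 2, it suffices to show, for a given constant $C_3$ and all sufficiently large $k$, that

$$D_{\max}(\Delta_m,C_3/\sqrt k)\ge c\ln\binom{m+k}{k}.\tag{A.8}$$

Let $C_4$ be large relative to $C_3$.

Suppose first that $k\ge C_4m$. Take a Hadamard matrix $H$ whose order $p\in(m/4,m/2]$ is a power of two. Let $T=[H,-H]$, padded with zero columns. Since $\|H^T\lambda\|_\infty\ge\|\lambda\|\ge\|\lambda\|_1/\sqrt p$, we get $d_{\Delta_m}(m^{-1/2})\ge m/4$. The index $j=\lfloor\log_2(\sqrt{k/m}/C_3)\rfloor$ then shows that the left side of (A.8) is at least $cm\ln(2+k/m)$. This suffices, since $\ln\binom{m+k}{k}\le m\ln(e(1+k/m))$.

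Now suppose that $k<C_4m$. Put $p=\lfloor c_1k\ln(2+m/k)\rfloor$ and $u=\lfloor m/2\rfloor$. For sufficiently small $c_1$ and then sufficiently large $k$, we have $p\ge1$ and $u/p\ge C\sqrt{2+m/k}$. Use the vectors in (F6) and their negatives as columns of $T$, with a zero column if $m$ is odd. Then $T\Delta_m$ contains a $p$-dimensional cube of half-side at least

$$c\min\{1,(2c_1k)^{-1/2}\}\ge C_3/\sqrt k.$$

Since $\ln\binom{m+k}{k}\le k\ln(e(1+m/k))$, (A.8) follows. □

### A.8 Proof of Corollary 2

Suppose (2.3) holds.

(1) Let $w^\circ$ attain $R=R(\mathcal P)$, and let $\sigma$ be a uniform sign vector in $\mathbb R^d$. For $\lambda>0$, the variational inequality for relative entropy and Jensen's inequality give

$$dt\le E\max_{w\in\mathcal P}\sigma^TTw\le\frac1\lambda\Big(R+\ln\sum_iw^\circ_iEe^{\lambda(T^T\sigma)_i}\Big)\le\frac R\lambda+\frac{\lambda d}2.$$

Optimizing over $\lambda$ gives $d_{\mathcal P}(t)\le2R/t^2$. Summing over dyadic scales proves (1).

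(2) The matrix $T\operatorname{diag}(w^\circ)T^T$ has trace at most $d$. Let $\Pi$ be the orthogonal projection onto its eigenspaces with eigenvalues at most two. Then $\operatorname{tr}\Pi\ge d/2$, and $\|\Pi T(v^l-w^\circ)\|\le\sqrt2\chi$ for all $l$. For a standard Gaussian vector $g$,

$$t\,E\|\Pi g\|_1\le E\max_lg^T\Pi T(v^l-w^\circ)\le2\chi\sqrt{\ln a}.$$

Also, $E\|\Pi g\|_1=\sqrt{2/\pi}\sum_j\sqrt{\Pi_{jj}}\ge\sqrt{2/\pi}\,d/2$. Thus $d_{\mathcal P}(t)\le6\chi\sqrt{\ln a}/t$, and summation proves (2).

For the first lower bound, let $m$ be even and take the centrally symmetric region

$$\mathcal P=\{w\ge0:w_{2l-1}+w_{2l}=2/m,\ l=1,\dots,m/2\}.$$

The set $\mathcal P-\mathcal P$ has radius $2/\sqrt m$ and Gaussian width $2/\sqrt\pi$. Proposition 1, with $U$ the identity and $\epsilon=2/\sqrt m$, gives $d_{\mathcal P}(c/\sqrt m)\ge cm-\ln m$. Take $m$ to be a small constant times $\iota^{-2}$ and apply Theorem 2.

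For the second, let $m$ be a power of two. Let $h_1,\dots,h_{m-1}$ be the nonconstant rows of a Hadamard matrix whose first row is $\mathbf 1$. The weights $(\mathbf 1\pm h_l)/m$ satisfy (2) with $w^\circ=\mathbf 1/m$ and $\chi=1$. The matrix with rows $h_l$ maps their convex hull onto the unit $\ell_1$ ball of $\mathbb R^{m-1}$. Hence $d_{\mathcal P}(1/m)=m-1$. Take $m$ to be a small constant times $1/\iota$ and apply Theorem 2. □

### A.9 Proof of Corollary 3

Suppose the condition on $d_{\mathcal P}$ holds. For fixed $\iota$, the sum $D_{\rm sum}(\mathcal P,c\iota)$ has a bounded number of nonzero terms, each $o(\ln m)$ and at most $m$. It is therefore at most $\ln m+\phi_1(\iota)$ throughout $\mathcal F$, for some function $\phi_1$. Theorem 1 gives the required schemes.

Conversely, suppose that a scheme exists for either problem. By Theorem 2,

$$D_{\max}(\mathcal P,C\iota)\le C'\ln m+\phi_2(\iota)$$

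throughout $\mathcal F$, where $C'$ does not depend on $\iota$. Given $t$ and $j$, choose a rational $\iota$ with $2^jC\iota\le t$. Then

$$\frac{d_{\mathcal P}(t)}{\ln m}\le\frac{C'}{j+1}+\frac{\phi_2(\iota)}{(j+1)\ln m}.$$

Letting first $m$ and then $j$ tend to infinity proves the condition. □
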